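# The rank of nearly optimal corrections of a symmetric matrix with a submatrix constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S_E$ be the set of symmetric least-squares solutions of $X^TAX=B$ under the constraint that $A$ has the same leading $r\times r$ submatrix as a given symmetric matrix $\tilde A$. Yuan and Dai found the element $\hat A\in S_E$ nearest to $\tilde A$ in the Frobenius norm. If $X^T(\hat A-\tilde A)X$ has rank $k$, then $S_E$ can be reached from $\tilde A$ by a correction of rank $k$, although $\hat A-\tilde A$ may be nonsingular. We first determine the cost of allowing only corrections of rank at most $mk$. In the worst case over all dimensions, the relative increase of the squared distance is, up to absolute constants,
$$\min\{1,\;1/m+m/\mu\}\,\exp(\mu/m-\pi^2m/\mu).$$
Here $\mu\in[\ln\kappa,\ln4\kappa]$ is the Grötzsch modulus of $1/\kappa$, the number $\kappa\ge3$ bounds $1+2\cot^2\theta$, and $\theta$ is the smallest nonzero principal angle between the range of $X$ and the first $r$ coordinate directions. We then consider formulas built from sums, products, transposes and Moore–Penrose inverses. We show that depth $\log_2(\ln\kappa\,\ln(2/\varepsilon))+O(1)$ is sufficient, and in the worst case necessary, to produce a feasible correction with relative error $\varepsilon\in(0,1]$.

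*MSC:* 65F18; 15A24; 41A20

*Keywords:* Symmetric matrix; Submatrix constraint; Low-rank correction; Zolotarev number; Model updating

## 1. Introduction

We write $\mathbb R^{m\times n}$ for the real $m\times n$ matrices and $\mathrm{SR}^{n\times n}$ for the real symmetric matrices of order $n$. The symbols $A^T$, $A^+$ and $A([1,r])$ stand for the transpose, the Moore–Penrose inverse and the leading principal submatrix of order $r$, and $\operatorname{sym}A=(A+A^T)/2$. The inner product is $(A,B)=\operatorname{trace}(B^TA)$, the Frobenius norm is $\|\cdot\|$, and the spectral norm is $\|\cdot\|_2$. The constants implied by $\asymp$ and $O(\cdot)$ are absolute.

In finite element model updating, an analytical mass or stiffness matrix $\tilde A\in\mathrm{SR}^{n\times n}$ is corrected so that measured modes $X\in\mathbb R^{n\times p}$ satisfy $X^TAX=B$, where $B\in\mathrm{SR}^{p\times p}$. When the modelling errors are local, the block $A_0=\tilde A([1,r])$ should be kept. Yuan and Dai [15] described the set $S_E$ of symmetric matrices minimizing $\|X^TAX-B\|$ subject to $A([1,r])=A_0$. They also expressed the element $\hat A\in S_E$ nearest to $\tilde A$ through three singular value decompositions and one Hadamard product.

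The matrix $X^TAX$ is the same for all $A\in S_E$, since it is the projection of $B$ on an affine set. We call $R=X^T(\hat A-\tilde A)X$ the *residual*; in the consistent case $R=B-X^T\tilde AX$. Thus $\tilde A+\Delta\in S_E$ exactly when
$$\Delta\in\mathrm{SR}^{n\times n},\qquad \Delta([1,r])=0,\qquad X^T\Delta X=R. \tag{1}$$
We call such a $\Delta$ a *correction*. With $\hat\Delta=\hat A-\tilde A$, every correction satisfies
$$\|\Delta\|^2=\|\hat\Delta\|^2+\|\Delta-\hat\Delta\|^2. \tag{2}$$

Another established principle of model updating is to minimize the rank of the correction [16]. Without the submatrix constraint the two principles agree, because $\hat\Delta=(X^+)^TRX^+$ has the least possible rank, namely $\operatorname{rank}R$. With the constraint they conflict, and we measure by how much.

Let $\theta$ be the smallest nonzero principal angle between the range of $X$ and $\operatorname{span}(e_1,\dots,e_r)$, with $\theta=\pi/2$ if there is none. Put $\kappa(X)=1+2\cot^2\theta$. In the notation of [15, Eq. (25)], $\kappa(X)=1+2\max_i\gamma_i^2$.

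**Problem I.** Given integers $m,k\ge1$ and a number $\kappa\ge3$, find the order of $\rho_{m,k}(\kappa)-1$, where
$$\rho_{m,k}(\kappa)=\sup\;\min\left\{\frac{\|\Delta\|^2}{\|\hat\Delta\|^2}:\ \Delta\text{ satisfies (1)},\ \operatorname{rank}\Delta\le mk\right\} \tag{3}$$
and the supremum is over data of all sizes with $\kappa(X)\le\kappa$ and $1\le\operatorname{rank}R\le k$.

The second problem asks whether generalized inverses can replace the Hadamard product in [15]. For fixed $X$ and $r$, a *formula* is an expression built from the variable $R$ and constant matrices by sums and products of two matrices, transposes and Moore–Penrose inverses. The constants may have any size and may depend on $X$ and $r$ in any way, so the three decompositions of [15] are available free of charge. The *depth* is the largest number of nested sums, products and inverses. A formula has *accuracy* $\varepsilon$ if, whenever (1) is solvable, it returns a correction with $\|\Delta-\hat\Delta\|\le\varepsilon\|\hat\Delta\|$.

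**Problem II.** Given $\kappa\ge3$ and $\varepsilon>0$, estimate the least number $d(\kappa,\varepsilon)$ such that every pair $X,r$ with $\kappa(X)\le\kappa$ has a formula of accuracy $\varepsilon$ and depth at most $d(\kappa,\varepsilon)$.

Tian [12] computed extremal ranks under a pair of Hermitian congruence equations; such formulas do not control the norm. Rank-constrained problems $\min\|A-BXC\|$ are treated in [8,14], and [10] is a recent survey of nearness problems. Closest in method is the work on Lyapunov and Sylvester equations with right-hand sides of low rank. The singular values of their solutions decay [11] at a rate bounded by Zolotarev numbers [4] (see also [6]), and rational Krylov methods have related error bounds [3,5]. The low-rank approximations supplied by that theory do not in general satisfy (1), and its bounds give little information when $m$ is small compared with $\ln\kappa$. We borrow from it the Zolotarev rate and the exactness property of rational Krylov spaces (see [7]). What we believe to be new are the exactly feasible constructions, the growth $\kappa^{1/m}$ for small $m$, and the matching lower bounds for all $m$, $k$ and $\kappa\ge3$.

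Section 2 solves Problem I up to absolute constants, which we have not tried to optimize. Section 3 determines $d(\kappa,\varepsilon)$ up to an additive constant for $\varepsilon\le1$, and shows that bounded depth gives no bounded accuracy uniformly in $\kappa$. Section 4 contains an algorithm and a small example.

## 2. The solution of Problem I

Fix $\kappa\ge3$ and put
$$L=\ln\kappa,\qquad \mu=\frac\pi2\,\frac{\mathbf K(\sqrt{1-\kappa^{-2}})}{\mathbf K(1/\kappa)},$$
where $\mathbf K$ is the complete elliptic integral of the first kind. The standard bounds for the Grötzsch modulus [2] give
$$1<L\le\mu\le L+\ln4\le3L. \tag{4}$$
We need the following classical result of Zolotarev (see [1, Sections 50–51] and [13]; the two estimates are in [4, Eq. (3.1) and Corollary 3.2]).

**Lemma 1.** *For each $N\ge1$ there are points $1=y_0<t_1<y_1<\dots<t_N<y_N=\kappa$ such that $\omega_N(x)=\prod_{i=1}^N(x-t_i)/(x+t_i)$ satisfies $\omega_N(y_i)^2=\max_{[1,\kappa]}\omega_N^2=:Z_N$ for all $i$, and*
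$$e^{-\pi^2N/\mu}\le Z_N\le4e^{-\pi^2N/\mu}. \tag{5}$$

We set $Z_0=1$, so that (5) also holds for $N=0$.

We first put (1) in a reduced form, essentially that of [15]. Let $\mathcal U=\operatorname{span}(e_1,\dots,e_r)$, let $\mathcal V$ be the range of $X$, let $\mathcal V_0=\mathcal U\cap\mathcal V$, and let $\mathcal N$ be the orthogonal projection of $\mathcal V$ on $\mathcal U^\perp$. Then
$$\mathbb R^n=\mathcal V_0\oplus(\mathcal U\ominus\mathcal V_0)\oplus\mathcal N\oplus(\mathcal U+\mathcal V)^\perp.$$
Setting to zero the rows and columns of $\Delta$ belonging to the last summand preserves (1) and increases neither rank nor norm. We therefore omit that summand.

The space $\mathcal V\ominus\mathcal V_0$ is the graph of a linear map $S:\mathcal N\to\mathcal U\ominus\mathcal V_0$ with $\|S\|_2=\cot\theta$. In orthonormal bases of the summands, the corrections are the matrices
$$\Delta=\begin{bmatrix}0&0&C\\0&0&F\\C^T&F^T&H\end{bmatrix}\quad\text{with}\quad S^TF+F^TS+H=D. \tag{6}$$
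Here $\begin{bmatrix}0&C\\C^T&D\end{bmatrix}$ represents the prescribed quadratic form on $\mathcal V$. It has the same rank as $R$ and equals $K^TRK$ for a matrix $K$ depending only on $X$ and $r$. The choice $F=0$, $H=D$ gives a correction whose rank is $\operatorname{rank}R$, so the minimum in (3) exists.

Let $\Lambda=I+2S^TS$, whose eigenvalues $\lambda_i$ lie in $[1,\kappa]$. The correction $\hat\Delta$ is given by
$$\hat F=SY,\qquad\hat H=Y,\qquad\Lambda Y+Y\Lambda=2D. \tag{7}$$
Indeed, this pair satisfies (6), and $2(\hat F,F)+(\hat H,H)=(Y,S^TF+F^TS+H)$ vanishes on the solutions of the homogeneous equation.

Write $D=(D_{ij})$ in an orthonormal eigenbasis of $\Lambda$. For a function $\phi$ on $[1,\kappa]^2$ define
$$E[\phi]=\sum_{i,j}\frac{2\phi(\lambda_i,\lambda_j)}{\lambda_i+\lambda_j}D_{ij}^2.$$
Then $E[1]=(Y,D)$, and
$$\|\hat\Delta\|^2=2\|C\|^2+E[1]. \tag{8}$$

All our upper bounds come from the next lemma.

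**Lemma 2.** *Let $\operatorname{rank}R\le k$ and $m=2s+1+\delta$ with $s\ge0$ and $\delta\in\{0,1\}$. Let $\xi_1,\dots,\xi_s$ be distinct positive numbers, different from $1$ if $\delta=1$. For real $\alpha,\alpha'$ put*
$$\beta(x)=\prod_{i=1}^s\Big(\frac{x-\xi_i}{x+\xi_i}\Big)^2,\qquad \chi(x,y)=(x+y)\Big(\alpha+\frac{\delta\alpha'}{(x+1)(y+1)}\Big),$$
$$\phi(x,y)=1-\beta(x)\beta(y)\big(1-\chi(x,y)\big).$$
*If $\phi\ge\phi_0>0$ on $[1,\kappa]^2$, then some correction of rank at most $mk$ satisfies*
$$\|\Delta\|^2\le2\|C\|^2+E[\phi]/\phi_0. \tag{9}$$

**Proof.** Let the columns of $U$ be a basis of the range of $[C^T,D]$. There are at most $k$ of them, and $D=UD_0U^T$ with $D_0$ symmetric. With $q(x)=\prod_i(x+\xi_i)$, consider the spaces of rational functions
$$\mathcal F=\{g/q:\deg g\le s\},\qquad\mathcal R=\{g/(q^2(x+1)^\delta):\deg g\le m-1\}.$$
We shall construct a symmetric matrix $\Lambda'$ with spectrum in $[1,\kappa]$, a matrix $U'$, and a correction $\Delta$ of rank at most $mk$ such that
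$$U^Tf(\Lambda)U=U'^Tf(\Lambda')U'\quad(f\in\mathcal R),\qquad\|\Delta\|^2=2\|C\|^2+(Y',D'), \tag{10}$$
where $D'=U'D_0U'^T$ and $\Lambda'Y'+Y'\Lambda'=2D'$.

*Case $\delta=0$.* Let $\Pi$ be the orthogonal projector on the span of the columns of $S(\Lambda+\xi_iI)^{-1}U$, $1\le i\le s$. Put
$$\Lambda'=I+2S^T\Pi S,\qquad U'=U,\qquad F=\Pi SY',\qquad H=Y'. \tag{11}$$
Then $I\preceq\Lambda'\preceq\Lambda$, Eq. (6) holds, and $2\|F\|^2+\|H\|^2=(Y',D')$. The matrix $\Delta$ differs from the correction with $F=0$, $H=D$ by
$$2\operatorname{sym}\big([0,I,-S]^TF\,[0,0,I]\big).$$
Hence $\operatorname{rank}\Delta\le k+2sk=mk$.

The matrices $\Lambda'$ and $\Lambda$ agree on the columns of $(\Lambda+\xi_iI)^{-1}U$. Therefore $(\Lambda'+\xi_iI)^{-1}U=(\Lambda+\xi_iI)^{-1}U$, and so $f(\Lambda')U=f(\Lambda)U$ for all $f\in\mathcal F$. Products of two elements of $\mathcal F$ span $\mathcal R$, which gives (10).

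*Case $\delta=1$.* Let the columns of $W$ be an orthonormal basis of the span of the columns of $U$ and of $(\Lambda+\xi_iI)^{-1}U$, $1\le i\le s$. There are at most $(s+1)k=mk/2$ of them. Define
$$(\Lambda'+I)^{-1}=W^T(\Lambda+I)^{-1}W,\qquad U'=W^TU,\qquad T=(\Lambda'-I)/2. \tag{12}$$
The spectrum of $\Lambda'$ lies in $[1,\kappa]$. Put
$$V=\begin{bmatrix}S\\I\end{bmatrix},\qquad W_0=\begin{bmatrix}0\\W\end{bmatrix},\qquad W_1=V(V^TV)^{-1}W(I+T)-W_0.$$
Since $W^T(V^TV)^{-1}W=(I+T)^{-1}$, we have
$$V^TW_0=W,\qquad V^TW_1=WT,\qquad W_0^TW_1=0,\qquad W_1^TW_1=T.$$
Define $F$ and $H$ by
$$\begin{bmatrix}0&F\\F^T&H\end{bmatrix}=W_0Y'W_0^T+W_1Y'W_0^T+W_0Y'W_1^T. \tag{13}$$
Multiplying (13) by $V^T$ on the left and $V$ on the right gives $W(Y'+TY'+Y'T)W^T=D$, so (6) holds. The three terms in (13) are mutually orthogonal, and their squared norms add up to $(Y',D')$. Since $C=CWW^T$, the whole matrix $\Delta$ has the form $\operatorname{sym}(Q[0,0,W^T])$ for some $Q$. Thus $\operatorname{rank}\Delta\le mk$.

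Let $f_i(x)=(x+1)/(x+\xi_i)$ and write $f_i(\Lambda)U=WU_i$. Then
$$\big(I+(\xi_i-1)(\Lambda+I)^{-1}\big)WU_i=U.$$
Multiplication by $W^T$ yields $U_i=f_i(\Lambda')U'$. As $\xi_i\ne1$, the functions $1,f_1,\dots,f_s$ span $\mathcal F$, so $f(\Lambda)U=Wf(\Lambda')U'$ for all $f\in\mathcal F$. Together with (12), this proves the first identity in (10) for the functions $fg$ and $fg/(x+1)$ with $f,g\in\mathcal F$. These functions span $\mathcal R$.

To finish in both cases, define $E'$ from $\Lambda',D'$ as $E$ was defined from $\Lambda,D$. The polynomial $q(x)^2q(y)^2-q(-x)^2q(-y)^2$ is divisible by $x+y$. Hence $2\phi(x,y)/(x+y)$ is a sum of products $f(x)g(y)$ with $f,g\in\mathcal R$. Each product contributes
$$\operatorname{trace}\big(U^Tf(\Lambda)U\,D_0\,U^Tg(\Lambda)U\,D_0\big)$$
to $E[\phi]$, and by (10) it contributes the same amount to $E'[\phi]$. Therefore $\phi_0(Y',D')=\phi_0E'[1]\le E'[\phi]=E[\phi]$. $\square$

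We apply Lemma 2 first with poles in geometric progression. Let $h>0$ and $\tau\ge0$ satisfy $L+\tau\le mh$. Put
$$\xi_i=e^{L+\tau-2ih},\qquad\eta_i(x)=e^{-|\ln x-\ln\xi_i|}\qquad(0\le i\le s+\delta).$$
Take $\alpha=1/(4\xi_0)$ and, if $\delta=1$, take $\alpha'=\xi_{s+1}$. Note that $\xi_0\ge\kappa$, and that $\xi_{s+1}\le1$ if $\delta=1$. For $x,y\in[1,\kappa]$ the following estimates hold.

- For $1\le i\le s$, the number $1-\big(\frac{x-\xi_i}{x+\xi_i}\big)^2$ equals $4\eta_i(x)/(1+\eta_i(x))^2$, which lies between $\eta_i(x)$ and $4\eta_i(x)$.
- The first term of $\chi$ equals $(\eta_0(x)+\eta_0(y))/4$, which is at most $1/2$.
- If $\delta=1$, the second term of $\chi$ lies between $(\eta_{s+1}(x)+\eta_{s+1}(y))/4$ and $\eta_{s+1}(x)+\eta_{s+1}(y)$. It is at most $1/2$ because $(x-1)(y-1)\ge0$.

Thus $1-\phi$ is a product of factors in $[0,1]$, and
$$\tfrac14\max_i\eta_i(x)\le\phi(x,y)\le\min\Big\{1,\ 4\sum_i\big(\eta_i(x)+\eta_i(y)\big)\Big\}. \tag{14}$$
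The numbers $\ln\xi_i$ have spacing $2h$, the largest is at least $L$, and the smallest is at most $h$. Every point of $[0,L]$ is therefore within $h$ of one of them, and we may take $\phi_0=e^{-h}/4$. The choice $\tau=0$, $h=L/m$ gives, by (8) and (9),
$$\rho_{m,k}(\kappa)\le4\kappa^{1/m}. \tag{15}$$

Averaging over the position of the poles improves the order of this bound. Take $h=1+L/m$ and let $\tau$ be uniformly distributed on $[0,m]$. The intervals swept out by the numbers $\ln\xi_i$ cover each point at most $1+m/(2h)$ times, and $\int_{\mathbb R}e^{-|u|}du=2$. So for every $x$ the mean of $\sum_i\eta_i(x)$ is at most $2/m+1/h$. By (14), there is a value of $\tau$, outside the finite set where some $\xi_i=1$, for which $E[\phi]\le8(2/m+1/h)E[1]$. Since $32e^h(2/m+1/h)\ge1$, it follows that
$$\rho_{m,k}(\kappa)\le32e^h\Big(\frac2m+\frac1h\Big)\le174\,\kappa^{1/m}\Big(\frac1m+\frac mL\Big). \tag{16}$$

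Finally, take $\chi=0$ and $\beta=\omega_s^2$. Then $1-Z_s^2\le\phi\le1$, so $(1-Z_s^2)\rho_{m,k}(\kappa)\le1$; this is trivially true for $s=0$ as well. Using (5), (15) and $2s\ge m-2$, we obtain
$$\rho_{m,k}(\kappa)-1\le Z_s^2\,\rho_{m,k}(\kappa)\le64\,\kappa^{1/m}e^{-\pi^2(m-2)/\mu}. \tag{17}$$

We turn to lower bounds, which come from two families of data. The first matches (16).

Let $\ell\ge1$ be an integer, let $a\ge5$, and let $n=(\ell+1)k$. Partition matrices of order $n$ into blocks of order $k$, indexed by $-\ell,-\ell+2,\dots,\ell$. The negative indices form the prescribed leading part. Let $X=X_0\otimes I_k$, where $X_0$ has one column for each nonnegative index $i$, namely
$$x_i=a^{i/2}e_{-i}+a^{-i/2}e_i\quad(i>0),\qquad x_0=e_0\quad(\text{if }\ell\text{ is even}).$$
Then $\kappa(X)=1+2a^{2\ell}$. Let all blocks of $R$ equal $I_k$, so that $\operatorname{rank}R=k$. Take any symmetric $\tilde A$ and put $B=X^T\tilde AX+R$.

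For symmetric $\Delta$ write $\Delta_{ij}=a^{(i+j)/2}G_{ij}$. Then (1) becomes
$$G_{ij}=0\quad(i,j<0),\qquad\sum_{|i'|=i,\ |j'|=j}G_{i'j'}=I_k\quad(i,j\ge0). \tag{18}$$
One solution is
$$G^0_{ij}=\begin{cases}I_k,&i+j<0\text{ and }\max(i,j)\ge0,\quad\text{or }i=j=0,\\ I_k/2,&i=-j\ne0,\\0,&\text{otherwise}.\end{cases}$$
The data are therefore consistent. Summing over the block rows of the corresponding correction gives
$$\|\hat\Delta\|^2\le k\Big[(\ell+1)\Big(\frac14+\frac1{a^2-1}\Big)+\frac34\Big]\le n. \tag{19}$$

Now let $\Delta$ be any correction, and put $\Theta=G-G^0$. Define $M_{ij}=5^{(i-j)/2}G_{i,-j}$, and define $M^0$ from $G^0$ in the same way. Then $M$ has the same rank as $\Delta$. The matrix $M^0$ is block upper triangular, its diagonal blocks are $I_k/2$ or $I_k$, and its $t$th block superdiagonal has spectral norm at most $5^{-t}$. Hence
$$v^TM^0v\ge\tfrac14\|v\|^2\qquad(v\in\mathbb R^n). \tag{20}$$

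Split $M-M^0=M_l+M_d+M_u$ into its strictly lower, diagonal and strictly upper block parts, and let $\sigma=\|M_l\|$. If $i+j>0$, then $i+j\ge2$ and $G^0_{ij}=0$. Consequently
$$25\sum_{i+j>0}\|\Theta_{ij}\|^2\le\sigma^2=\sum_{i+j>0}(5/a)^{i+j}\|\Delta_{ij}\|^2\le\frac{25}{a^2}\|\Delta\|^2. \tag{21}$$

The matrix $\Theta$ satisfies the homogeneous form of (18). Among the blocks with given values $|i|\ne|j|$, at most one block with $i+j<0$ is nonzero. That block is minus the sum of at most two blocks of the same group with positive index sum. Thus $\|M_u\|^2\le2\sigma^2/625$.

Similarly, $\Theta_{i,-i}+\Theta_{i,-i}^T=-\Theta_{|i|,|i|}$ for $i\ne0$, and $\Theta_{00}=0$ if the index $0$ occurs. Thus $\|\operatorname{sym}M_d\|^2\le\sigma^2/50$. Altogether,
$$\|\operatorname{sym}(M-M^0)\|\le\Big(\frac1{\sqrt2}+\frac1{\sqrt{50}}+\frac{\sqrt2}{25}\Big)\sigma\le\sigma.$$

By (20), the quadratic form of $\operatorname{sym}(M-M^0)$ is at most $-\|v\|^2/4$ on the kernel of $M$. Hence $\sigma^2\ge(n-\operatorname{rank}\Delta)/16$. With (19) and (21), this shows that every correction satisfies
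$$\frac{\|\Delta\|^2}{\|\hat\Delta\|^2}\ge\frac{a^2}{400}\Big(1-\frac{\operatorname{rank}\Delta}n\Big). \tag{22}$$

Choose $a$ so that $1+2a^{2\ell}=\kappa$. Then $a^2\ge\kappa^{1/\ell}/3$, and we obtain
$$\rho_{m,k}(\kappa)\ge\frac{\ell+1-m}{\ell+1}\cdot\frac{\kappa^{1/\ell}}{1200}\qquad(\ell\ge m). \tag{23}$$
If this $a$ is less than $5$, then (23) still holds, because its right side is less than $1$.

For $m\le\mu$, take $\ell=m+\lfloor m^2/\mu\rfloor$. Then $\ell+1\le3m$, $\ell+1-m\ge\max(1,m^2/\mu)$ and $L/m-L/\ell\le1$. Therefore
$$\rho_{m,k}(\kappa)\ge\frac{\kappa^{1/m}}{7200e}\Big(\frac1m+\frac m\mu\Big)\qquad(m\le\mu). \tag{24}$$

The second family matches (17). Apply Lemma 1 with $N=\lceil m/2+\mu\rceil$, and write $t_i=\cosh u_i$ and $y_i=\cosh v_i$ with $u_i,v_i\ge0$. Put $\zeta=\sqrt{Z_N}$ and
$$g(u)=\omega_N(\cosh u)=\prod_{i=1}^N\tanh\frac{u-u_i}2\,\tanh\frac{u+u_i}2,\qquad w_i=\frac1{|g'(u_i)|}.$$

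To estimate $w_i$, write $g(u)=\tanh\big((u-u_i)/2\big)g_i(u)$. Since $\ln|\tanh u|$ is concave on each side of $0$, the function $\ln|g_i|$ is concave on $[v_{i-1},v_i]$. At both endpoints $|g_i|\ge\zeta/\min\{1,(v_i-v_{i-1})/2\}$, so the same bound holds at $u_i$. Hence
$$w_i=2/|g_i(u_i)|\le\min\{2,\ v_i-v_{i-1}\}/\zeta.$$

The $w_i$ for which $u_i$ lies in a given interval of length $1$ have sum at most $5/\zeta$. Indeed, the first and last contribute at most $2/\zeta$ each, and the intervals $[v_{i-1},v_i]$ of the others lie inside the given interval. Since also $v_N\le\ln2\kappa\le2\mu$, we get
$$\sum_iw_i\le\frac{2\mu}\zeta,\qquad\sum_jw_je^{-|u_i-u_j|/4}\le\frac{10}{\zeta(1-e^{-1/4})}\le\frac{50}\zeta. \tag{25}$$

Consider (6) with no block $C$ and with
$$S=\operatorname{diag}(\gamma_i),\quad\gamma_i=\sinh(u_i/2),\qquad D=bb^T,\quad b_i=\sqrt{w_i\cosh(u_i/2)}.$$
These are the data $X=\begin{bmatrix}S\\I\end{bmatrix}$, $r=N$, $\tilde A=0$, $B=D$. We have $\lambda_i=t_i<\kappa$, and (7) gives $Y_{ij}=2b_ib_j/(t_i+t_j)$ and $\hat F_{ij}=\gamma_iY_{ij}$.

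The numbers $1$, $\gamma_i$ and $\cosh(u_i/2)$ are at most $e^{u_i/2}$, and $t_i+t_j\ge e^{\max(u_i,u_j)}/2$. So $Y_{ij}$ and $\hat F_{ij}$ both lie between $0$ and $4\sqrt{w_iw_j}\,e^{-|u_i-u_j|/4}$. By (25) and the Schur test with the vector $(\sqrt{w_i})$,
$$\|\hat F\|_2\le200/\zeta,\qquad\|\hat\Delta\|^2=2\|\hat F\|^2+\|Y\|^2\le4800\mu/\zeta^2. \tag{26}$$

The weights were chosen so that (26) also controls the smallest singular value of $\hat F$. Let $Q=[1/(t_i+t_j)]$ and $\Omega=\operatorname{diag}(1/\omega_N'(t_i))$. The classical inversion formula for Cauchy matrices reads $Q\Omega Q=\Omega^{-1}$; it follows by summing the residues of $1/(\omega_N(z)(z+t_i)(z+t_j))$. Now
$$|\Omega_{ii}|=w_i\sinh u_i=2\gamma_ib_i^2.$$
With $J=\operatorname{diag}(\operatorname{sign}\Omega_{ii})$ we therefore have $J\hat F=\operatorname{diag}(b)^{-1}\,\Omega Q\,\operatorname{diag}(b)$, and so $(J\hat F)^2=I$. Thus $\|\hat F^{-1}\|_2=\|\hat F\|_2$, and all singular values of $\hat F$ are at least $\zeta/200$.

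Replace $S$ and $D$ by $S\otimes I_k$ and $D\otimes I_k$. The residual then has rank $k$, and $\|\hat\Delta\|^2$ is multiplied by $k$. Because the leading block of a correction is zero, $\operatorname{rank}\Delta\ge2\operatorname{rank}F$. If $\operatorname{rank}\Delta\le mk$, the Eckart–Young theorem gives
$$\|\Delta-\hat\Delta\|^2\ge2\|F-\hat F\|^2\ge2(N-m/2)k\,(\zeta/200)^2.$$
Using (2), (5), (26) and $\mu\le N-m/2\le2\mu$, we conclude that for every $m\ge1$,
$$\rho_{m,k}(\kappa)-1\ge10^{-8}Z_N^2\ge10^{-8}e^{-4\pi^2}e^{-\pi^2m/\mu}. \tag{27}$$

It remains to compare the bounds, using (4). For $m\ge\mu$, (17) and (27) give $\rho_{m,k}-1\asymp e^{-\pi^2m/\mu}$. For $m\le\mu$, (27) bounds $\rho_{m,k}-1$ below by an absolute constant, so $\rho_{m,k}-1\asymp\rho_{m,k}$. In this range (16) and (24) give $\rho_{m,k}\asymp e^{\mu/m}(1/m+m/\mu)$. This establishes our main theorem.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that, for all integers $m,k\ge1$ and all $\kappa\ge3$,*
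$$c_1\Psi\le\rho_{m,k}(\kappa)-1\le c_2\Psi,\qquad\Psi=\min\Big\{1,\ \frac1m+\frac m\mu\Big\}\exp\Big(\frac\mu m-\frac{\pi^2m}\mu\Big).$$
*Moreover, $\rho_{m,k}(\kappa)\le4\kappa^{1/m}$.*

The choice $\ell=2m$ in (23) gives the simple estimate
$$\rho_{m,k}(\kappa)\ge\kappa^{1/(2m)}/2400. \tag{28}$$
Solving (15) and (28) for $m$, and then (17) and (27), we find the rank required for a prescribed quality.

**Corollary 1.** *Let $k\ge1$ and $\kappa\ge3$.*

(a) *For $t\ge3$, the least $m$ with $\rho_{m,k}(\kappa)\le t^2$ satisfies $m\asymp1+\ln\kappa/\ln t$.*

(b) *For $0<\varepsilon\le1$, the least $m$ with $\rho_{m,k}(\kappa)\le1+\varepsilon^2$ is $\dfrac{2\mu}{\pi^2}\ln\dfrac1\varepsilon+O(\mu)$.*

The conflict between rank and norm cannot be removed by choosing another norm. Take the first family with $k=1$ and $\ell=n-1$. By (22), every singular correction has Frobenius norm at least $a\|\hat\Delta\|/(20\sqrt n)$. For fixed $n$ all norms are equivalent, and $a$ can be as large as we please. If we take $\tilde A=nI$, then $B$ is positive definite, and so is $\hat A$ by (19). Replacing $X$ by $XB^{-1/2}$ and $B$ by $I$ does not change $S_E$. This proves the next statement.

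**Corollary 2.** *For every $n\ge2$ and every norm on $\mathrm{SR}^{n\times n}$, for instance the nuclear norm, there are consistent data with $B=I$ and with $\tilde A,\hat A$ positive definite such that a correction of rank one exists, but every correction of minimal norm has rank $n$.*

## 3. The solution of Problem II

We first show that a formula of small depth can only produce corrections of small rank. For matrices $M,M'$ of equal size,
$$\operatorname{rank}(M^+-M'^+)\le2\operatorname{rank}(M-M'). \tag{29}$$
This is known from the update formulas of Meyer [9], and it has a short direct proof. For $t>0$, the matrix $(M^TM+t^2I)^{-1}M^T$ is a block of the inverse of $\begin{bmatrix}tI&M\\M^T&-tI\end{bmatrix}$. Replacing $M$ by $M'$ changes this inverse by a matrix of rank $2\operatorname{rank}(M-M')$. Letting $t\to0$ gives (29), since rank cannot increase in a limit.

For products we have $M_1M_2-M_1'M_2'=(M_1-M_1')M_2+M_1'(M_2-M_2')$, and rank is subadditive. Induction on the depth now shows that a formula $\Xi$ of depth at most $d$ satisfies
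$$\operatorname{rank}\big(\Xi(R)-\Xi(0)\big)\le2^d\operatorname{rank}R.$$
If $\Xi$ has accuracy $\varepsilon$, then $\Xi(0)=0$. By (2) and (3), it follows that
$$\rho_{m,1}(\kappa)\le1+\varepsilon^2\qquad\text{for }m=2^{d(\kappa,\varepsilon)}.$$
From (28) and (27), respectively, we obtain
$$2^{d(\kappa,\varepsilon)}\ge\frac{\ln\kappa}{2\ln\big(2400(1+\varepsilon^2)\big)},\qquad2^{d(\kappa,\varepsilon)}\ge\frac\mu{\pi^2}\Big(2\ln\frac1\varepsilon-O(1)\Big). \tag{30}$$
For $\varepsilon\le1$, these two bounds together give $2^{d(\kappa,\varepsilon)}\ge c\,\mu\ln(2/\varepsilon)$ with an absolute constant $c>0$.

Next we construct a formula of matching depth for $0<\varepsilon\le1$. Let $N=\lceil\mu\ln(6/\varepsilon)/\pi^2\rceil$, and split the matrix $D$ of (6) as
$$D=D^{(1)}+D^{(2)},\qquad D^{(2)}=\omega_N(\Lambda)\,D\,\omega_N(\Lambda).$$
For $D^{(1)}$ we use the minimal solution $F_1=SY_1$, $H_1=Y_1$ given by (7). The entries of $Y_1$ are
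$$2\,\frac{1-\omega_N(\lambda_i)\omega_N(\lambda_j)}{\lambda_i+\lambda_j}\,D_{ij}.$$
Dividing the numerator polynomial by $x+y$, as in Lemma 2, shows that $Y_1$ is a sum of $N$ terms $f(\Lambda)Dg(\Lambda)$. It is the usual ADI approximation of $Y$ [13].

To restore exact feasibility, we solve (6) for $D^{(2)}$ by a block triangular rule. Write $\lambda_i=1+2\gamma_i^2$ with $\gamma_i\ge0$. Let $\Pi_0$ be the spectral projector of $\Lambda$ for the group $\gamma_i\le1$. For $\nu\ge1$, let $\Pi_\nu$ be the spectral projector for the group $2^{\nu-1}<\gamma_i\le2^\nu$. Only $O(\mu)$ of these projectors are nonzero. Put
$$H_2=\Pi_0D^{(2)}\Pi_0,\qquad F_2=\sum_{\nu\ge1}(S^T)^+\Pi_\nu D^{(2)}\Big(\tfrac12\Pi_\nu+\sum_{\nu'<\nu}\Pi_{\nu'}\Big).$$
Then $S^TF_2+F_2^TS+H_2=D^{(2)}$, and $2\|F_2\|^2+\|H_2\|^2=\sum_{i,j}c_{ij}\big(D^{(2)}_{ij}\big)^2$, where
$$c_{ij}=\begin{cases}1,&\text{if }i,j\text{ are both in group }0,\\ 1/(2\gamma_i^2),&\text{if }i,j\text{ are in the same group }\nu\ge1,\\ 1/\max(\gamma_i^2,\gamma_j^2),&\text{if }i,j\text{ are in different groups}.\end{cases}$$
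In every case $c_{ij}\le3/(1+\gamma_i^2+\gamma_j^2)=6/(\lambda_i+\lambda_j)$. The squared norm of this solution is therefore at most three times that of the minimal solution for $D^{(2)}$. The latter is at most $Z_N^2E[1]$.

Let $\Delta$ be the correction (6) with $F=F_1+F_2$ and $H=H_1+H_2$. By linearity, $\Delta-\hat\Delta$ is the difference between the triangular solution and the minimal solution for $D^{(2)}$. Applying (2) to that problem and using (5), we get
$$\|\Delta-\hat\Delta\|^2\le2Z_N^2E[1]\le\varepsilon^2\|\hat\Delta\|^2.$$

In the original coordinates, $\Delta$ is a sum of $O(\mu\ln(2/\varepsilon))$ terms $K_1RK_2$, with matrices $K_1,K_2$ independent of $R$. Adding these terms along a balanced binary tree gives depth $\log_2(\mu\ln(2/\varepsilon))+O(1)$. Combining this with (4) and (30), we arrive at the following theorem.

**Theorem 2.** *For all $\kappa\ge3$ and $0<\varepsilon\le1$,*
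$$d(\kappa,\varepsilon)=\log_2\ln\kappa+\log_2\ln(2/\varepsilon)+O(1).$$
*The upper bound is attained by a formula that is linear in $R$. For every fixed $\varepsilon>0$, however large, $d(\kappa,\varepsilon)\to\infty$ as $\kappa\to\infty$.*

By contrast, if one Hadamard product with a constant matrix is allowed, then (7) gives $\hat\Delta$ exactly at bounded depth, as in [15]. Theorem 2 shows that no bounded number of sums, products and Moore–Penrose inverses can take the place of that product for all $X$, even if only a constant-factor approximation of the minimal distance is required.

## 4. A numerical example

The proofs of Lemma 2 and (15) are constructive. For $R\neq0$, the following algorithm returns $A\in S_E$ with
$$\operatorname{rank}(A-\tilde A)\le m\operatorname{rank}R,\qquad\|A-\tilde A\|\le2\kappa^{1/(2m)}\|\hat A-\tilde A\|.$$

**Algorithm 1.**

1. Input $X$, $B$, $\tilde A$, $r$ and $m$.
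2. Compute $R=X^T(A_*-\tilde A)X$ from any $A_*\in S_E$ given by [15, Theorem 1]. In the consistent case, $R=B-X^T\tilde AX$.
3. Form $S$, $C$ and $D$ as in (6). Put $\Lambda=I+2S^TS$ and $\kappa=\max\{3,\kappa(X)\}$.
4. Write $m=2s+1+\delta$ with $\delta\in\{0,1\}$, and put $\xi_i=\kappa^{1-2i/m}$ for $1\le i\le s$.
5. Compute a basis $U$ of the range of $[C^T,D]$, and write $D=UD_0U^T$.
6. Form $\Lambda'$ and $U'$ by (11) if $\delta=0$, and by (12) if $\delta=1$.
7. Solve $\Lambda'Y'+Y'\Lambda'=2U'D_0U'^T$.
8. Compute $F$ and $H$ by (11) or (13), form $\Delta$ by (6), and return $\tilde A+\Delta$ in the original coordinates.

**Example 1.** Take the first family of Section 2 with $k=1$, $\ell=2$ and $a=10$, that is,
$$r=1,\qquad\tilde A=I_3,\qquad X=\begin{bmatrix}0&10\\1&0\\0&0.1\end{bmatrix},\qquad B=\begin{bmatrix}2&1\\1&101.01\end{bmatrix}.$$
The residual is the $2\times2$ matrix of ones. Here $S=[0,\ 100]$, $D=bb^T$ with $b=(1,10)^T$, and $\kappa=20001$. By (7), the minimal correction is, to four decimals,
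$$\hat\Delta=\begin{bmatrix}0&0.1000&0.5000\\0.1000&1&0.0010\\0.5000&0.0010&0.0050\end{bmatrix},\qquad\|\hat\Delta\|^2=1+\frac{200}{10001}+\frac{10000}{20001}\approx1.5200.$$
It has rank $3$. For $m=1$ and $m=2$, Algorithm 1 gives corrections of ranks $1$ and $2$:
$$\Delta_1=\begin{bmatrix}0&0&0\\0&1&10\\0&10&100\end{bmatrix},\qquad\Delta_2\approx\begin{bmatrix}0&0.0502&0.5025\\0.0502&1&4.9754\\0.5025&4.9754&-0.4925\end{bmatrix}.$$
Their squared norms are $10201$ and $10201\cdot10101/2010101\approx51.2613$. Hence
$$\frac{\|\Delta_1\|^2}{\|\hat\Delta\|^2}\approx6711\approx0.34\,\kappa,\qquad\frac{\|\Delta_2\|^2}{\|\hat\Delta\|^2}\approx33.7\approx0.24\,\kappa^{1/2},$$
in line with the order $\kappa^{1/m}$ that Theorem 1 gives for fixed $m$.
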